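# Adaptive Stochastic Optimization: What Is the Prior Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim, Hsu and Lee gave two conditions under which adaptive stochastic optimization can be approximated on sets and on paths: the marginal likelihood rate bound (MLRB) and the marginal likelihood bound (MLB). Both tie the objective to the prior. We ask whether the objective can then replace the prior.

Under MLRB it can. For objectives determined by the observed history, an algorithm that reads no probabilities improves the known ratios, and on sets no efficient algorithm that reads them does asymptotically better. Under MLB with constant $G$, the prior is worth an exponential factor: on sets, the ratio is $O(\log G)$ with it and $\Theta(G)$ without it.

If every scenario has probability at least $\delta$ and the planner sees $N$ samples, the best possible ratio is $\Theta(\min\{G,\,1+1/\sqrt{\delta(N+1)}\})$. This rests on a square-root law: a prior that is wrong by a factor $\Gamma$ need cost only a factor $O(\sqrt\Gamma)$. On sets, every Bayes-optimal policy obeys this law. On paths, it can lose $\Theta(\Gamma/\log\Gamma)$, even on a line. Planning in round trips restores the square root.

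## 1 Introduction

A UAV searching for a missing person usually has a map, a sensor model and a measure of progress. It rarely has reliable probabilities for where the person is. Yet guarantees on expected cost in adaptive stochastic optimization (ASO) usually assume that these probabilities are known exactly.

The conditions of Lim, Hsu and Lee [11] suggest that this assumption may be avoidable. MLRB says that whenever the likelihood of the history halves, the remaining work shrinks by a factor $K$. MLB says that the remaining work is at most $G$ times the likelihood. Their algorithm, Recursive Adaptive Coverage (RAC), uses these conditions to infer progress from likelihood. We use them in the other direction: a history that leaves much work undone must be likely. How well can an agent plan from that knowledge alone?

We answer this question for both conditions. The table gives our polynomial-time ratios, for target value $Q$, $n$ locations and constant $K$.

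| Condition | Knowledge of the prior | Sets | Paths |
|---|---|---|---|
| MLRB | none | $O(\log Q)$ | $O(\log^2 Q)$ |
| MLB | none | $2G$ | $4G$ |
| MLB | exact | $O(\log G)$ | $O(\log n\log G)$ |

The exponents in the first row are optimal under standard complexity assumptions, even when the prior is known. The second row is optimal up to constants, even with unlimited computation. We then determine the value of partial knowledge, in the form of samples or an inaccurate prior. Here sets and paths behave differently.

## 2 Related Work

Under MLRB, the ratios stated in [11] are $4(\ln Q+1)(\log_KQ+1)$ on sets and $O(\log^{2+\epsilon}n\,\log Q\,\log_KQ)$ on paths. We remove a factor $\log Q$ from both, and we also use the recent orienteering algorithm of Belgi and Nutov [2]. The MLB ratios in [11] depend on the precision of the prior, and ours do not.

Logarithmic ratios on sets are known for adaptive submodular objectives [5, 1]. For a list of $m$ scenarios, Grammel et al. [6] and Navidi et al. [12] obtain $O(\log mQ)$, and [12] also treats paths. These algorithms use the true prior. Substituting a prior that is wrong by a factor $\Gamma$ loses at most a factor $\Gamma$, by a change of measure. We know of no earlier sublinear bound. Cuong et al. [3] bound the effect of a wrong prior additively, through its $\ell_1$ error.

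Several ingredients are borrowed. Planning against the least helpful observation comes from worst-case covering [7, 13]. Summing the remaining work over scenarios is due to Guillory and Bilmes [7], and multiplying it by the likelihood appears in [6]. Following one branch of an optimal policy is the argument of [8, 11, 12]. Comparing non-completion probabilities is the method of [10, 1].

## 3 Preliminaries

Let $X$ be a set of $n$ actions and $O$ a finite set of observations. A *scenario* is a map $\phi:X\to O$. The prior $p$ has support $\mathcal S$, and we put $m=|\mathcal S|$.

A *history* $\psi$ is a partial map from $X$ to $O$. We write $\phi\sim\psi$ if $\phi\in\mathcal S$ extends $\psi$, and call $\psi$ *possible* if such a $\phi$ exists. For positive weights $q$ on $\mathcal S$, write
$$q(\psi)=\sum_{\phi\sim\psi}q(\phi),\qquad q[F]=\sum_{\phi\in\mathcal S}q(\phi)F(\phi).$$
For an event $E$, $q(E)$ is its weight and $q[F;E]$ is the second sum restricted to $E$.

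The objective $f(S,\phi)\in\{0,\dots,Q\}$ is monotone and submodular in $S\subseteq X$ for each $\phi\in\mathcal S$. A history *covers* $f$ if $f(\operatorname{dom}\psi,\phi)=f(X,\phi)$ for all $\phi\sim\psi$. We assume that the empty history does not. A *policy* adaptively chooses new actions until its history covers $f$.

On sets, action $x$ costs $c(x)>0$. On paths, the agent starts at $r\notin X$ and pays the distance it travels in a metric $d$. We sometimes charge a policy for repeated actions or for returns to $r$. Omitting these can only lower its cost.

Let $C(\pi,\phi)$ be the cost of $\pi$ in scenario $\phi$, and let $C(\pi)=p[C(\pi,\cdot)]$. The policy $\pi^*$ minimizes $C(\pi)$ with full knowledge of $p$.

**Problem 1.** *Given the costs, the objective and the possible scenarios, but not their probabilities, find a policy $\pi$ for which $C(\pi)/C(\pi^*)$ is small under every prior that satisfies a given condition.*

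## 4 Classes of Functions

A *residual* is a nonnegative function $R$ on histories with two properties:

- It is zero on impossible histories.
- For every $\phi\in\mathcal S$, the set function $S\mapsto R(\phi|_S)$ is nonincreasing and supermodular, and it is zero at $S=X$.

A policy covers $R$ if it always reaches $R=0$. If $\eta$ is the least positive value of $R$, we put $L(R)=1+\ln(R(\emptyset)/\eta)$.

Call $f$ *history-determined* if $f(\emptyset,\phi)=0$, $f(X,\phi)=Q$, and $f(S,\phi)$ depends only on $\phi|_S$. The last property is the minimal dependency of [11]. In this case $R=Q-f$, extended by zero to impossible histories, is a residual with $L(R)\le1+\ln Q$. Our algorithms need only an oracle for $R$, so $\mathcal S$ may be exponentially large.

For any other $f$, we assume that $\mathcal S$ is listed and use
$$R(\psi)=\sum_{\phi\sim\psi}\bigl(f(X,\phi)-f(\operatorname{dom}\psi,\phi)\bigr)\le mQ.\tag{1}$$

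For history-determined objectives, the two conditions of [11] read as follows.

- **MLRB:** for possible histories $\psi\subseteq\psi'$, if $p(\psi')\le p(\psi)/2$ then $R(\psi')\le R(\psi)/K$.
- **MLB:** $R(\psi)\le G\,p(\psi)$ for all $\psi$.

We use the same definitions for any residual. We allow $1<K\le\infty$ and put $\kappa=1-1/K$.

**Example.** A UAV must sweep a region, and any detection ends the task. Suppose that the region is empty with probability above $1/2$. Every uncovered history then has likelihood above $1/2$, so MLRB holds with $K=\infty$. The remaining probability can be distributed arbitrarily. Thus MLRB does not determine the prior.

**Proposition 1.** *Equation (1) defines a residual. If $R$ is a residual and $q$ is a positive weighting of $\mathcal S$, then $(qR)(\psi)=q(\psi)R(\psi)$ is a residual with the same zeros. It satisfies MLRB with $K=2$ for the prior proportional to $q$.*

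All proofs are in the supplementary material.

## 5 Algorithms

*Worst-Observation Coverage* (WOC) plans as though each action will give its least helpful observation. It caps the predicted relative gain at $\kappa$, which is what it can count on when a prediction fails.

---

**Algorithm 1** WOC$(R,\kappa)$

Start with $\psi=\emptyset$. While $R(\psi)>0$:

1. For each $x\notin\operatorname{dom}\psi$, choose $o_x$ to maximize $R(\psi\cup\{(x,o_x)\})$.
2. For $S\subseteq X$, define
$$\psi_S=\psi\cup\{(x,o_x):x\in S\setminus\operatorname{dom}\psi\},\qquad g(S)=\min\Bigl\{\kappa,\ 1-\frac{R(\psi_S)}{R(\psi)}\Bigr\}.$$
3. On sets, take the action that maximizes $g(\{x\})/c(x)$. On paths, traverse a tour from $r$ that approximately maximizes $g$ per unit length.
4. Add the actual observations to $\psi$.

---

The predicted observations need not belong to any one possible scenario, so submodularity of $g$ is not automatic. MLRB supplies it.

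**Proposition 2.** *Suppose that $R$ satisfies MLRB for some prior $u$ with support $\mathcal S$. In every iteration of WOC:*

1. *if $g(S)<\kappa$, then $u(\psi_S)>u(\psi)/2$;*
2. *$g$ is monotone and submodular;*
3. *visiting $S$ reduces $R$ by at least the fraction $g(S)$, whatever is observed.*

For paths we use [2, Theorem 3(i)]. Its input is a value oracle for a monotone submodular $g$ with $g(\emptyset)=0$, a budget $B$ and an integer $s$. In deterministic polynomial time, it finds a closed walk from $r$ of length at most $B$. The value of this walk is $\Omega(1/\log s)$ times the largest value of at most $s$ locations on any such walk. Logarithms in asymptotic bounds are taken to be at least 1.

Let $\beta(\psi)$ be the least value of $\operatorname{cost}/g$ over all sets of actions, or over all paths from $r$. Step 3 finds a set $S$ with $g(S)>0$ and
$$\operatorname{cost}(S)\le\gamma\,\beta(\psi)\,g(S).\tag{2}$$
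On sets, submodularity gives $\gamma=1$. On paths, trying budgets that grow by factors of two gives $\gamma=O(\log n)$. If $R$ has integer values at most $Q$, every set has a subset of at most $Q$ locations with the same value of $g$, and so $\gamma=O(\log\min\{n,Q\})$. Each iteration takes a new action, so WOC runs in polynomial time.

For MLB we use a second algorithm, *Nearest Forced Gain* (NFG). The *price* of $x$ is $c(x)$ on sets and $d(r,x)$ on paths.

---

**Algorithm 2** NFG$(R)$

Start with $\psi=\emptyset$. While $R(\psi)>0$:

1. Set $\chi=\psi$ and scan the untaken actions in increasing order of price.
2. If the current action $x$ has an observation $o$ with $R(\chi\cup\{(x,o)\})=R(\psi)$, add $(x,o)$ to the imagined history $\chi$ and continue the scan.
3. At the first action that has no such observation, stop the scan. Take that action and add its actual observation to $\psi$.

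---

The scan always stops, because every complete history has residual zero.

## 6 Analysis

Under MLRB, one policy serves all admissible priors at once.

**Theorem 1.** *Let $\pi=\mathrm{WOC}(R,\kappa)$. For every prior for which $R$ satisfies MLRB, every covering policy $\sigma$ and every $t>0$,*
$$\Pr\Bigl[C(\pi,\phi)>\frac{\gamma L(R)}{\kappa}\,t\Bigr]\le2\Pr[C(\sigma,\phi)>t].$$
*Hence $C(\pi)\le(2\gamma L(R)/\kappa)\,C(\pi^*)$. For a history-determined objective, the ratio is $2(1+\ln Q)K/(K-1)=O(\log Q+\log_KQ)$ on sets. On paths it is larger by a factor $O(\log\min\{n,Q\})$.*

The prior is also unnecessary without minimal dependency.

**Corollary 1.** *Suppose that $\mathcal S$ is listed, $f(X,\phi)=Q$ for all $\phi$, and the MLRB inequality holds for $\widehat R(\psi)=\max_{\phi\sim\psi}(Q-f(\operatorname{dom}\psi,\phi))$. Then Problem 1 has a polynomial-time solution with ratio $2\gamma(1+\ln mQ)(1+\log_KQ)$.*

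Some dependence on $m$ is unavoidable in Corollary 1, as we show after its proof.

Next we give the planner the prior. A *prior oracle* takes a possible uncovered history and an action, and returns the exact conditional distribution of the observation. These answers specify the whole decision process.

**Theorem 2.** *The following lower bounds hold for history-determined objectives that satisfy MLRB with finite $K$, even with a prior oracle.*

1. *For each integer $a\ge1$, every randomized planner that makes at most $n^a$ oracle calls has ratio at least $\log_K(\kappa Q)/(5(a+2))$ on sets.*
2. *For each fixed $\epsilon>0$, ratio $(1-\epsilon)\ln Q$ on sets is NP-hard. Ratio $O(\log^{2-\epsilon}Q)$ on paths is impossible in polynomial time unless NP has quasi-polynomial Las Vegas algorithms.*

Thus Theorem 1 has the optimal order on sets whenever $K\ge1+Q^{-1/2}$. On paths it has the optimal exponent for constant $K$.

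Under MLB, the answer is different.

**Theorem 3.** *Let $f$ be history-determined and satisfy MLB. In every scenario, NFG costs at most $2G\,C(\pi^*)$ on sets and $4G\,C(\pi^*)$ on paths. If the prior is known, $\mathrm{WOC}(pR,1/2)$ has ratio $4\gamma(1+2\ln G)$.*

Theorem 5 below shows that a ratio linear in $G$ is unavoidable without the prior.

## 7 Application: Planning with an Estimated Prior

### 7.1 A square-root law

Suppose that the planner has positive weights $q$ in place of $p$. Their *distortion* is
$$\Gamma=\frac{\max_\phi p(\phi)/q(\phi)}{\min_\phi p(\phi)/q(\phi)}.$$

We consider three planners, each with a factor $A$.

| Planner | Domain | $A$ |
|---|---|---|
| $\mathrm{WOC}(qR,1/2)$ | sets or paths | any upper bound on $2\gamma L(qR)$ |
| any Bayes-optimal policy for $q$ | sets | $2$ |
| any optimal round-trip strategy for $q$ | paths | $8$ |

In a *round trip*, the agent announces a length $t$ and is charged $2t$. It then travels adaptively for at most $t$ from $r$ and returns. An optimal round-trip strategy covers $f$ by a sequence of such trips and minimizes the $q$-weighted total charge.

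Only the first planner is claimed to be efficient. The following theorem needs neither MLRB, MLB nor minimal dependency.

**Theorem 4.** *Let $\pi$ be produced by one of these planners.*

1. *If $q$ has distortion $\Gamma$, then $C(\pi)\le2A\sqrt\Gamma\,C(\pi^*)$.*
2. *Draw $N\ge0$ independent scenarios from $p$, and set $q(\phi)=(N_\phi+1)/(N+1)$, where $N_\phi$ counts the occurrences of $\phi$. Take $A$ valid for every sample. Then every covering policy $\sigma$ satisfies*
$$\mathrm E\,C(\pi)\le11A\sqrt{C(\sigma)\Bigl(C(\sigma)+\frac1{N+1}\sum_{\phi\in\mathcal S}C(\sigma,\phi)\Bigr)}.$$
*In particular, if $\min_\phi p(\phi)\ge\delta$, the expected ratio is at most $11A\sqrt{1+1/(\delta(N+1))}$.*

For WOC in part 2, we may take $A=2\gamma(1+\ln(mQ(m+N)))$. The algorithm does not need to know $\delta$.

**Theorem 5.** *Consider history-determined objectives that satisfy MLB with constant $G$, and priors with $\min_\phi p(\phi)\ge\delta$. With $N$ samples and unlimited computation, the best worst-case expected ratio, on sets and on paths, is*
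$$\Theta\Bigl(\min\Bigl\{G,\ 1+\frac1{\sqrt{\delta(N+1)}}\Bigr\}\Bigr).$$
*If the only information about the prior is a weighting of distortion at most $\Gamma$, the best ratio is $\Theta(\sqrt\Gamma)$.*

Letting $\delta$ tend to zero shows that no sample size depending only on $G$ can improve the order of NFG's ratio.

### 7.2 Sets and paths differ

On sets, planning optimally for the estimate already achieves the best possible robustness. On paths this fails. An agent that has travelled far will not go back for a cheap observation that its estimate undervalues.

**Theorem 6.** *Let $\Gamma\ge2$. On paths, the worst-case ratio of a Bayes-optimal policy for weights of distortion at most $\Gamma$ is $\Theta(\Gamma/\log\Gamma)$. The lower bound holds on a line, with $Q=1$ and uniform weights, for every Bayes-optimal policy.*

So the return to the root, which RAC also makes, has a further use. Planning in round trips loses only a constant factor under the right prior, and it gains almost a square root under a wrong one.

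## 8 Conclusion

MLRB and MLB both give logarithmic ratios on sets when the prior is known, but they differ exponentially when it is not. Between these cases, the loss grows as the square root of the error in the prior. We leave open whether the logarithmic factor $A$ must multiply $\sqrt\Gamma$ for efficient algorithms, and what the exact ratio is on paths as $K$ tends to 1.

## References

[1] H. Al-Thani, Y. Cui and V. Nagarajan. Minimum cost adaptive submodular cover. arXiv:2208.08351.

[2] A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745.

[3] N. V. Cuong, N. Ye and W. S. Lee. Robustness of Bayesian pool-based active learning against prior misspecification. *AAAI*, 2016.

[4] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

[5] D. Golovin and A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *JAIR*, 2011.

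[6] N. Grammel, L. Hellerstein, D. Kletenik and P. Lin. Scenario submodular cover. *WAOA*, 2016.

[7] A. Guillory and J. Bilmes. Interactive submodular set cover. *ICML*, 2010.

[8] A. Gupta, V. Nagarajan and R. Ravi. Approximation algorithms for optimal decision trees and adaptive TSP problems. *Mathematics of Operations Research*, 2017.

[9] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.

[10] S. Im, V. Nagarajan and R. van der Zwaan. Minimum latency submodular cover. *ACM Transactions on Algorithms*, 2016.

[11] Z. W. Lim, D. Hsu and W. S. Lee. Adaptive stochastic optimization: from sets to paths. *NIPS*, 2015.

[12] F. Navidi, P. Kambadur and V. Nagarajan. Adaptive submodular ranking and routing. *Operations Research*, 2020.

[13] J. Yuan and S. Tang. Worst-case adaptive submodular cover. arXiv:2210.13694.

# Supplementary Material

Throughout, $\sigma$ is a covering policy and $U(\phi)=C(\sigma,\phi)$.

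## A. Properties of residuals

**Proof of Proposition 1.** Let $v$ and $w$ be nonnegative, nonincreasing, supermodular set functions. Adding $x$ to $S$ lowers their product by
$$\bigl(v(S)-v(S\cup x)\bigr)\,w(S)+v(S\cup x)\,\bigl(w(S)-w(S\cup x)\bigr).$$
Each factor is nonnegative and nonincreasing in $S$. Hence $vw$ has the same three properties. Sums also preserve them.

For fixed $\phi$ and $\phi'$, the indicator that they agree on $S$ has these properties. So (1) and $qR$ are residuals. Finally, $R$ does not increase along an extension, so halving $q(\psi)$ at least halves $qR$. ∎

**Proof of Proposition 2.**

(1) If $g(S)<\kappa$, then $R(\psi_S)>R(\psi)/K\ge0$. So $\psi_S$ is possible, and MLRB gives $u(\psi_S)>u(\psi)/2$.

(2) Monotonicity follows from that of $R$. We must show
$$g(S)+g(T)\ge g(S\cup T)+g(S\cap T).$$
If $g(S)=\kappa$, then $g(S\cup T)=\kappa$, and the inequality follows from monotonicity. The same holds if $g(T)=\kappa$.

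Otherwise, $\psi_S$ and $\psi_T$ both have conditional probability above $1/2$ given $\psi$. Some $\phi\in\mathcal S$ therefore extends both. Supermodularity along $\phi$ gives the inequality without the cap. The cap leaves the left side unchanged and cannot raise the right side.

(3) This is immediate if every observation is the predicted one. Otherwise some $x$ shows $o\ne o_x$. Suppose that $R(\psi\cup\{(x,o)\})>R(\psi)/K$. By the choice of $o_x$, the same inequality holds for $o_x$. MLRB then gives two different observations conditional probability above $1/2$, which is impossible. So $R$ falls by at least the fraction $\kappa\ge g(S)$. ∎

## B. The marginal likelihood rate bound

Let $M(\phi)$ be the largest value of $\beta(\psi)$ at the start of an iteration of WOC in scenario $\phi$.

**Lemma 1.** *Under the hypothesis of Proposition 2, WOC costs at most $\gamma L(R)M(\phi)$.*

*Proof.* Let $R_0>R_1>\dots>R_k=0$ be the successive residuals. By (2) and Proposition 2(3), iteration $j$ costs at most $\gamma M(1-R_j/R_{j-1})$. For $j<k$, the last factor is at most $\ln(R_{j-1}/R_j)$. For $j=k$, it is 1. Summing gives the claim. ∎

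**Lemma 2.** *Let $0<t\le\kappa b$. The event $\{M>b\}$ is a disjoint union of events $\{\phi\sim\psi\}$, where each $\psi$ starts an iteration. Each such $\psi$ has a set $S$ with $g(S)<t/b$ and with $U(\phi)>t$ for all $\phi\sim\psi_S$.*

*Proof.* Stop each run at the first iteration with $\beta(\psi)>b$. This gives the disjoint histories.

Fix one of them. Simulate $\sigma$ from the start, answering $\psi(x)$ on $\operatorname{dom}\psi$ and $o_x$ elsewhere. Stop before its cost exceeds $t$, or earlier if it terminates or reaches an impossible history. Let $S$ be the set visited. The definition of $\beta$ gives $g(S)<t/b\le\kappa$, and so $R(\psi_S)>0$.

The simulated history is contained in $\psi_S$. It is therefore possible and uncovered, so the simulation stopped because the next action would take the cost above $t$. The real execution of $\sigma$ follows this simulation in every scenario $\phi\sim\psi_S$. ∎

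**Proof of Theorem 1.** Apply Lemma 2 with $b=t/\kappa$. Proposition 2(1) gives $p(\psi)<2p(\psi_S)$ for each of the disjoint histories. Summing,
$$\Pr[M>t/\kappa]\le2\Pr[U>t].$$
Lemma 1 now gives the tail bound. Integrating over $t$ gives the bound on expected cost. Finally, $1/\kappa\le1+1/\ln K$. ∎

**Proof of Corollary 1.** Work in stages. At the first history $\psi_0$ of a stage, put $e=\lfloor\widehat R(\psi_0)/K\rfloor$. On extensions of $\psi_0$, define
$$R'(\psi)=\sum_{\phi\sim\psi}\bigl(Q-e-f(\operatorname{dom}\psi,\phi)\bigr)_+ .$$
Truncation preserves monotone submodularity. Thus, as in Proposition 1, $R'$ is a residual of the conditional instance, and $L(R')\le1+\ln mQ$.

If $R'(\psi)>0$, then $\widehat R(\psi)>\widehat R(\psi_0)/K$, and so $p(\psi)>p(\psi_0)/2$. Hence $R'$ satisfies MLRB with $K=\infty$.

Run $\mathrm{WOC}(R',1)$. By Theorem 1, its conditional expected cost is at most $2\gamma L(R')\,\mathrm E[U\mid\psi_0]$. The histories that start the $j$th stage are disjoint, so that stage contributes at most $2\gamma(1+\ln mQ)C(\sigma)$. Each stage divides $\widehat R$ by at least $K$, so there are at most $1+\log_KQ$ stages. ∎

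**Remark.** Take a set cover instance, with the sets as actions. In the scenario of element $e$, a set containing $e$ shows $e$ and raises $f$ to 1, while the other sets show nothing. Add a scenario of probability above $1/2$ in which nothing is shown and $f\equiv1$.

The hypothesis of Corollary 1 holds with $Q=1$. However, every policy must select a set cover in the added scenario. So a ratio $o(\log m)$ is NP-hard [4]. The $m$-free bounds in [11] must therefore also be read with a restriction such as history-determination.

**Proof of Theorem 2.** With a single scenario, MLRB holds vacuously. Part 2 is then the hardness of set cover with $Q$ elements [4] and of group Steiner tree with $Q$ groups [9]. The optimal tree and the optimal path differ in cost by at most a factor 2.

For part 1, put $r_0=Q$ and $r_{j+1}=\lfloor r_j/K\rfloor$. Let $D$ be the first index with $r_D=0$. Since $r_j>Q/K^j-1/\kappa$, we have $D\ge\log_K(\kappa Q)$. The differences $r_j-r_{j+1}=\lceil\kappa r_j\rceil$ are nonincreasing.

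*The instance.* There are $D$ *doors* and $n-D$ *clues*, all of unit cost. The clues are independent and uniform in $\mathbb Z_D$. Choose a set $T$ of $a+1$ clues uniformly at random. Exactly one door succeeds, and its index is the sum of the clues in $T$.

On possible histories, let $R(\psi)=0$ after a success and $R(\psi)=r_{|\psi|}$ otherwise. This is a residual, by the product rule in Section A. Every proper extension divides it by at least $K$, so MLRB holds. Reading $T$ and opening the right door costs at most $a+2$.

*The comparison.* Consider also a null instance, in which the successful door is uniform and independent of the clues. Oracle calls on histories of size at least $D$ reveal nothing in either instance. Every other call involves at most $D$ actions. On any set of actions that does not contain $T$, the two instances have the same joint distribution.

Run the planner on the null instance for $\lfloor D/2\rfloor$ actions. With probability at least $1/2$, it sees no success. The probability that $T$ is contained in its actual history or in one of its informative oracle calls is at most
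$$(n^a+1)\Bigl(\frac D{n-D}\Bigr)^{a+1}.$$
This tends to zero as $n$ grows.

Transcripts with no such containment have the same probability in both instances. So on the real instance, the planner pays more than $D/2$ with probability at least $1/2-o(1)$. For large $n$, some $T$ therefore gives expected cost at least $D/5$. ∎

## C. The marginal likelihood bound

**Proof of Theorem 3.** Fix a run of NFG. Consider a step with actual history $\psi$, final imagined history $\chi$ and chosen action $x$ of price $b$.

We have $R(\chi)=R(\psi)>0$. In any scenario $\phi\sim\chi$, the policy $\sigma$ must therefore take an action outside $\operatorname{dom}\chi$. Every such action has price at least $b$. Together with MLB, this gives
$$U\ge b\ \text{ on }\{\phi\sim\chi\},\qquad p(\chi)\ge R(\psi)/G.\tag{3}$$

Fix $t>0$ and put $P_t=\Pr[U\ge t]$. We count the steps with $b\ge t$.

*Steps that lower $R$.* These start at distinct positive integer values of $R$. By (3), each value is at most $GP_t$. So there are at most $GP_t$ such steps.

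*Steps that leave $R$ unchanged.* Let $o$ be the actual observation at $x$. No scenario extends both $\chi$ and $(x,o)$. Otherwise, supermodularity along that scenario would show that $(x,o)$ also gives zero gain at $\chi$, and the scan would not have stopped at $x$.

Every later imagined history contains $(x,o)$. Hence the events $\{\phi\sim\chi\}$ of these steps are pairwise disjoint. By (3), each lies in $\{U\ge t\}$ and has probability at least $1/G$. Again there are at most $GP_t$ such steps.

Integrating over $t$, the prices sum to at most $2G\,C(\sigma)$. On paths, the distance travelled is at most twice this sum.

For the last claim, every positive value of $pR$ is at least $1/G$, and $(pR)(\emptyset)=Q\le G$. So $L(pR)\le1+2\ln G$. Apply Proposition 1 and Theorem 1. ∎

## D. Estimated priors

Call $\pi$ *$A$-hedged* for $q$ if, for every covering policy $\sigma$ and every $\alpha\ge1$,
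$$q\bigl[(C(\pi,\cdot)/A-\alpha U)_+\bigr]\le q[U]/\alpha.\tag{4}$$
This limits the total amount by which $\pi$ overpays in the scenarios that $\sigma$ finds easy.

**Lemma 3.** *$\mathrm{WOC}(qR,1/2)$ is $2\gamma L(qR)$-hedged.*

*Proof.* By Proposition 1, Lemmas 1 and 2 apply to $qR$. Let $t\le b/2$. The set $S$ of Lemma 2 satisfies
$$q(\psi_S)R(\psi_S)>(1-t/b)\,q(\psi)R(\psi),$$
and so $q(\psi_S)>(1-t/b)\,q(\psi)$. Summing over the disjoint histories,
$$q(M>b,\ U\le t)\le(t/b)\,q(M>b).$$
Put $t=b/(2\alpha)$ and integrate over $b$. This gives
$$q[(M-2\alpha U)_+]\le q[M]/(2\alpha).$$
At $\alpha=1$, it implies $q[M]\le4q[U]$. Substituting back,
$$q[(M/2-\alpha U)_+]\le q[U]/\alpha.$$
Lemma 1 completes the proof. ∎

**Lemma 4.** *On sets, every Bayes-optimal policy for $q$ is 2-hedged. On paths, every optimal round-trip strategy is 8-hedged.*

*Proof.* On sets, let $Y$ be the cost of the optimal policy, and fix $s,t>0$. Modify the policy as follows. Just before an action that would take its total cost above $s$, run $\sigma$ for cost at most $t$. Stop if $\sigma$ finishes, and otherwise resume.

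The insertion costs at most $t$, and it occurs only when $Y>s$. If also $U\le t$, it saves at least $Y-s$. Optimality therefore gives
$$q[\,Y-s\,;\ Y>s,\ U\le t\,]\le t\,q(Y>s).\tag{5}$$
Taking $t=s/\alpha$ yields
$$q(Y>2s,\ \alpha U\le s)\le q(Y>s)/\alpha.$$
Integrating over $s$,
$$q[(Y/2-\alpha U)_+]\le q[Y]/\alpha\le q[U]/\alpha.$$

On paths, an optimal strategy exists. Announced lengths can be rounded down to the finitely many lengths of simple paths from $r$, and repeating a trip is useless. Let $Y$ be the total charge, which is at least the distance travelled.

One available strategy runs $\sigma$ repeatedly, doubling the announced length each time and starting from $\min_xd(r,x)$. Its charge is at most $8U$. Hence $q[Y]\le8q[U]$.

Now insert a trip that runs $\sigma$ for length $t$, just before the trip that would take the total charge above $s$. This gives (5) with $2t$ on the right. The same integration yields
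$$q[(Y/2-\alpha U)_+]\le16\,q[U]/\alpha.$$
Replace $\alpha$ by $4\alpha$ and divide by 4. ∎

**Proof of Theorem 4.** Put $Z=C(\pi,\cdot)/A$. By Lemmas 3 and 4, inequality (4) holds.

(1) Scale $q$ so that $q\le p\le\Gamma q$. Then
$$p[Z]\le\alpha\,p[U]+\Gamma\,q[(Z-\alpha U)_+]\le(\alpha+\Gamma/\alpha)\,p[U].$$
Take $\alpha=\sqrt\Gamma$.

(2) Let $k(\phi)$ be the least integer $k\ge0$ with $p(\phi)\le2^kq(\phi)$. In each scenario,
$$pZ\le\alpha4^kpU+2^kq\,(Z-\alpha4^kU)_+ .$$
Sum over the scenarios, and apply (4) once for each value of $k$. Since $\sum_k2^k/4^k=2$,
$$p[Z]\le\alpha\,p[4^kU]+2\,q[U]/\alpha.\tag{6}$$

The binomial theorem gives
$$\mathrm E\frac1{(N_\phi+1)(N_\phi+2)}\le\frac1{(N+1)(N+2)\,p(\phi)^2}.$$
Hence $\mathrm E\,(p(\phi)/q(\phi))^2\le2$. Since $4^k\le1+4(p/q)^2$, we get $\mathrm E\,4^{k(\phi)}\le9$.

Also, $\mathrm E\,q(\phi)\le p(\phi)+1/(N+1)$. So $\mathrm E\,q[U]\le\Lambda\,p[U]$, where
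$$\Lambda=1+\frac{\sum_\phi U(\phi)}{(N+1)\,p[U]}.$$
The function $U$ does not depend on the sample. Taking expectations in (6) with $\alpha=\sqrt\Lambda$ therefore gives $\mathrm E\,p[Z]\le11\sqrt\Lambda\,p[U]$. Finally, $\sum_\phi U(\phi)\le p[U]/\delta$. ∎

**Proof of Theorem 5.** The upper bounds follow from Theorems 3 and 4. It suffices to prove the lower bounds on sets, since a star with edge lengths $c(x)/2$ reproduces set costs within a factor 2.

*The instance.* Fix an integer $h\ge2$, and put $s=2(N+1)$ and $\ell=4hs$. There are $\ell$ actions of unit cost and one action of cost $hs$. The expensive action always succeeds. In scenario $\phi_i$, cheap action $i$ also succeeds. In scenario $\phi_0$, no cheap action does. Any success covers $f$, so $Q=1$.

Choose $T\subseteq\{1,\dots,\ell\}$ of size $s$ uniformly at random. The prior is the sum of three parts:

- mass $1/(2h)$ on $\phi_0$;
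- mass $1/(2h)$ spread uniformly over $\phi_1,\dots,\phi_\ell$;
- mass $1-1/h$ spread uniformly over the $\phi_i$ with $i\in T$.

Every uncovered history is consistent with $\phi_0$, so MLB holds with constant $2h$. Every scenario has probability at least $1/(8h^2s)$. Trying $T$ and then the expensive action has expected cost at most $2s$.

*The planner's cost.* With probability at least $(1-1/h)(1-N/s)\ge1/4$, the true scenario is some $\phi_i$ with $i\ge1$ that was not sampled. Condition on this event and on the sample. By symmetry, $i$ is uniform among at least $\ell-N\ge3hs$ indices.

Fix the planner's random bits. Until its first success, it follows a fixed sequence of actions. It pays less than $hs$ only if $i$ is among the first $hs$ of them, which has probability at most $1/3$. Its expected cost is therefore at least $hs/6$. For some $T$, its ratio is at least $h/12$.

*The parameters.* Take
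$$h=\Bigl\lfloor\min\Bigl\{\frac G2,\ \frac1{4\sqrt{\delta(N+1)}}\Bigr\}\Bigr\rfloor.$$
If this is below 2, the claimed lower bound is a constant and holds trivially.

For the statement about $\Gamma$, take $N=0$ and let $q$ be the sum of the first two parts of the prior. This weighting does not depend on $T$, and $q\le p\le(1+8h^2)q$. Choose $h=\Theta(\sqrt\Gamma)$. ∎

**Proof of Theorem 6.**

*Upper bound.* Let $Y$ be the cost of a Bayes-optimal policy for $q$. Just before a move that would take its length above $s$, the agent is within distance $s$ of $r$. Insert a detour that goes to $r$, runs $\sigma$ for length at most $s$, and comes back if $\sigma$ has not finished. The detour has length at most $4s$. As in (5),
$$q[\,Y-s\,;\ U\le s<Y\,]\le4s\,q(Y>s).$$
Divide by $s$ and integrate:
$$q[\,Y\ln(Y/U)-(Y-U)\,;\ Y>U\,]\le4\,q[Y].$$
Since $q[Y]\le q[U]$, it follows that $q[\,Y\ln(Y/U);\ Y>U\,]\le5\,q[U]$.

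Scale $q$ so that $q\le p\le\Gamma q$, and split the scenarios according to whether $Y\le\sqrt\Gamma\,U$. This gives
$$p[Y]\le\Bigl(\sqrt\Gamma+\frac{10\,\Gamma}{\ln\Gamma}\Bigr)\,p[U].$$

*Lower bound.* Let $J$ be the largest integer with $W=J2^J\le\Gamma$. On a line, put $r$ at $0$, a location $u$ at $-1$, and locations $v_j$ at $2^j$ for $1\le j\le J$. Any success covers $f$.

For each $j$, there are $2^{J-j}$ *ordinary* scenarios that succeed only at $v_j$. They are distinguished by the label shown on success. One *special* scenario succeeds at both $u$ and $v_J$. Let $q$ give every scenario weight 1.

Sweeping to the right gives each ordinary scenario its least possible cost, and it costs $2^J$ in the special scenario.

Consider a policy that visits $u$ before $v_J$ when all its observations are failures. Let $j<J$ be the largest index such that it visits $v_j$ before $u$, with $j=0$ if there is none. It reaches $v_{j+1}$ at least $2^{j+1}$ later than the sweep. The $2^{J-j-1}$ ordinary scenarios at $v_{j+1}$ thus lose at least $2^J$ in total, while the special scenario saves less than $2^J$. Such a policy is not optimal for $q$. So every optimal policy pays at least $2^J$ in the special scenario.

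Now let $p$ be proportional to $W$ on the special scenario and to 1 on the others. The distortion is $W\le\Gamma$. Before normalization, every $q$-optimal policy costs at least $W2^J$. Visiting $u$ and then sweeping costs at most
$$W+\sum_{j=1}^J2^{J-j}(2^j+2)\le4W.$$
The ratio is therefore at least $2^J/4=\Omega(\Gamma/\log\Gamma)$. ∎
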